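# A Short Convergence Proof for Variance Reduced Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that stochastic variance reduced gradient hard thresholding (SVRG-HT) converges linearly up to the statistical error, which is the main theorem of Li, Arora, Liu, Haupt and Zhao (2016). One Bregman divergence absorbs both the sampling variance and the loss due to thresholding, so an epoch reduces to an unweighted telescoping sum. We retain the original rate, sparsity level, and dependence of all parameters on the condition number. Parts of the theorem are false as printed. We correct those parts and justify each correction by a counterexample.

## 1 Introduction

Many sparse estimators are computed from the nonconvex problem

$$\min_{\theta\in\mathbb R^d}\ \mathcal F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)\quad\text{subject to }\|\theta\|_0\le k. \tag{1.1}$$

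The goal is to approach a model parameter $\theta^*$ with at most $k^*$ nonzero entries. With noisy data, $\theta^*$ is not a stationary point of $\mathcal F$.

Full gradient hard thresholding achieves this goal when $k$ is of order $\kappa^2k^*$, where $\kappa$ is the restricted condition number (Jain et al., 2014). It uses $\mathcal O(n\kappa\log(1/\varepsilon))$ component gradients. Li et al. (2016) and, independently, Shen and Li (2018) combined thresholding with the gradient estimator of Johnson and Zhang (2013). The resulting algorithm, SVRG-HT, lowers the count to $\mathcal O((n+\kappa)\log(1/\varepsilon))$.

Both analyses first solve an extremal problem to bound the factor by which thresholding can increase the distance to $\theta^*$, and then track this factor through the inner loop. Recent work follows the same route (Yuan et al., 2026).

We start instead from the identity

$$\langle\nabla\mathcal F(\theta),\theta-\theta^*\rangle=\mathcal F(\theta)-\mathcal F(\theta^*)+D(\theta^*,\theta), \tag{1.2}$$

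where $D$ is the Bregman divergence of $\mathcal F$. Li et al. (2016) discard the last term. That term is large enough to pay for both thresholding and the current iterate's share of the variance, whatever the value of $\nabla\mathcal F(\theta^*)$. Keeping it gives a single inequality per epoch, from which all the guarantees follow.

Several earlier arguments are close to ours. The thresholding inequality we use is due to Liu and Barber (2020). De Vazelhes et al. (2025) recast it as a three-point lemma and used it to simplify the analysis of hard thresholding with exact gradients or growing mini-batches. Their stochastic result assumes uniformly bounded variance and does not cover SVRG-HT. Our use of smoothness and Young's inequality is standard for proximal SVRG (Xiao and Zhang, 2014; Allen-Zhu and Yuan, 2016), and Bregman potentials are familiar in convex variance reduction (Defazio et al., 2014). Our contributions are the epoch inequality for a nonstationary $\theta^*$, the resulting short proof, and the counterexamples.

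Section 2 recalls the algorithm, Section 3 states the results, and Section 4 compares the proofs. The main proof is in Section 5. The Appendix proves two elementary lemmas and gives the counterexamples, on which the proof does not depend.

## 2 Algorithm

**Notation** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The vector $v_{\mathcal I}$ agrees with $v$ on $\mathcal I$ and vanishes elsewhere. The operator $\mathcal H_k$ zeroes all but the $k$ entries of largest magnitude, with ties resolved in favor of lower indices. We also use the norm

$$\|v\|_{(k)}=\|\mathcal H_k(v)\|=\max_{|\mathcal I|\le k}\|v_{\mathcal I}\|.$$

Throughout, $1\le k^*\le k\le d$, $\|\theta^*\|_0\le k^*$, $s=2k+k^*$ and $\gamma=\sqrt{k^*/k}$.

**Algorithm** We call an outer iteration an *epoch* and its output a *snapshot*.

> **Algorithm 1** (SVRG-HT)
>
> **Input:** epoch length $m$, step size $\eta$, sparsity $k$, and a $k$-sparse vector $\widetilde\theta^{(0)}$.
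>
> For $r=1,2,\dots$:
>
> 1. Set $\theta^{(0)}=\widetilde\theta=\widetilde\theta^{(r-1)}$ and compute $\nabla\mathcal F(\widetilde\theta)$.
> 2. For $t=0,\dots,m-1$, draw $i\in[n]$ uniformly and set
> $$\theta^{(t+1)}=\mathcal H_k\Big(\theta^{(t)}-\eta\big[\nabla f_i(\theta^{(t)})-\nabla f_i(\widetilde\theta)+\nabla\mathcal F(\widetilde\theta)\big]\Big).$$
> 3. Draw $\widetilde\theta^{(r)}$ uniformly from $\theta^{(1)},\dots,\theta^{(m)}$.

## 3 Theory

For differentiable components, let

$$D_i(\theta,\theta')=f_i(\theta)-f_i(\theta')-\langle\nabla f_i(\theta'),\theta-\theta'\rangle,\qquad D=\frac1n\sum_{i=1}^nD_i.$$

We assume the following two conditions and put $\kappa=L/\mu$. In the notation of Li et al. (2016), $\mu=\rho_s^-$ and $L=\rho_s^+$.

**Definition 3.1** (Restricted Strong Convexity). There is $\mu>0$ such that $D(\theta,\theta')\ge\frac\mu2\|\theta-\theta'\|^2$ whenever $\|\theta-\theta'\|_0\le s$.

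**Definition 3.2** (Restricted Convexity and Smoothness of the Components). For every $i$, we have $0\le D_i(\theta,\theta')\le\frac L2\|\theta-\theta'\|^2$ whenever $\|\theta-\theta'\|_0\le s$.

The original statement omits $D_i\ge0$ and the sparsity of $\widetilde\theta^{(0)}$. Its proof uses both, in Lemma 3.5 and (9.14) of that paper, and neither can be dropped (Appendix 6.3). The functions may still be nonconvex in dense directions.

### 3.1 Computational Theory

We measure the error of $\theta$ by

$$\Delta(\theta)=\mathcal F(\theta)-\mathcal F(\theta^*),\qquad R(\theta)=\|\theta-\theta^*\|,\qquad W(\theta)=\min\{D(\theta,\theta^*),\,D(\theta^*,\theta)\}.$$

A subscript $r$ denotes evaluation at $\widetilde\theta^{(r)}$. For $k$-sparse $\theta$, the two conditions give

$$\tfrac\mu2R(\theta)^2\le W(\theta)\le\tfrac L2R(\theta)^2. \tag{3.1}$$

We need one lemma on thresholding and one on gradients. They are proved in Appendices 6.1 and 6.2.

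**Lemma 3.3** (Liu and Barber, 2020). For any $u\in\mathbb R^d$ and $p=\mathcal H_k(u)$, we have $2\langle p-u,p-\theta^*\rangle\le\gamma R(p)^2$.

**Lemma 3.4.** For any $k$-sparse $\theta$, we have $\frac1n\sum_{i=1}^n\|\nabla f_i(\theta)-\nabla f_i(\theta^*)\|_{(k)}^2\le2LW(\theta)$.

The main result is as follows.

**Theorem 3.5.** Let $\Gamma=\sqrt s\,\|\nabla\mathcal F(\theta^*)\|_\infty$ and $\Delta_0^+=\max\{\Delta_0,0\}$. Assume the conditions of Definitions 3.1 and 3.2, and suppose that

$$\eta L\le2^{-10},\qquad\gamma\le\frac{\eta\mu}{16},\qquad m\ge\frac{64}{\eta\mu}. \tag{3.2}$$

In particular, it suffices that $k\ge C_1\kappa^2k^*$, $\eta L\in[C_2,C_3]$ and $m\ge C_4\kappa$, with $(C_1,C_2,C_3,C_4)=(2^{30},2^{-11},2^{-10},2^{17})$. Then every epoch $r\ge1$ satisfies

$$\mathbb E\Big[\Delta_r+\tfrac9{10}W_r\ \Big|\ \widetilde\theta^{(r-1)}\Big]\le\tfrac1{20}W_{r-1}, \tag{3.3}$$

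and consequently

$$\mathbb E\Delta_r\le\Big(\frac34\Big)^r\Delta_0^++\Gamma\sum_{j=0}^{r-1}20^{\,j-r}\,\mathbb ER_j, \tag{3.4}$$

$$\mathbb ER_r^2\le\frac2\mu\Big(\frac34\Big)^r\Delta_0^++\frac{\Gamma^2}{\mu^2}. \tag{3.5}$$

Moreover, let $\varepsilon>0$, $\delta\in(0,1)$ and

$$r\ge4\log\frac{\max\{\Delta_0,\varepsilon\}}{\varepsilon\delta}. \tag{3.6}$$

With probability at least $1-\delta$, some $j\in[r]$ satisfies both

$$\Delta_j\le\varepsilon+\frac{3\Gamma^2}{2\mu}\qquad\text{and}\qquad R_j\le\sqrt{\frac\varepsilon\mu}+\frac\Gamma\mu. \tag{3.7}$$

With probability at least $1-\delta$, the last snapshot $j=r$ satisfies (3.7) with $\Gamma/\sqrt\delta$ in place of $\Gamma$.

The proof is in Section 5.1.

**Remark 3.6** (Relation to the printed theorem). We prefix equation numbers from Li et al. (2016) by L. Let $c_\eta=6\eta/(1-6\eta L)$, and let $G$ be their $\|\nabla_{\widetilde{\mathcal I}}\mathcal F(\theta^*)\|$, the norm of $\nabla\mathcal F(\theta^*)$ on its $2k$ largest entries together with $\mathrm{supp}(\theta^*)$. Their Theorem 3.7 makes four assertions.

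**(I)** The numerical inequality (L3.6) holds as printed. With $\omega=2\sqrt{k^*/(k-k^*)}\le3\gamma$, Bernoulli's inequality and (3.2) give

$$\frac{(1+\omega)^m\,\omega}{\eta\mu(1-6\eta L)((1+\omega)^m-1)}+\frac{6\eta L}{1-6\eta L}\le\frac{(\omega+1/m)/(\eta\mu)+6\eta L}{1-6\eta L}<\frac34.$$

**(II)** The estimation bound (L3.8) holds as printed. Taking square roots in (3.5) gives it without its last two terms.

**(III)** The objective bound (L3.7) reads $\mathbb E\Delta_r\le(3/4)^r\Delta_0+c_\eta G^2+\Gamma\,\mathbb ER_{r-1}$. It is false (Appendix 6.5). Unrolling the recursion behind it produces all the earlier errors $R_j$, not only the last. Inequality (3.4) includes them, with total weight below $1/19$, and needs no term $c_\eta G^2$.

**(IV)** The bounds (L3.10) and (L3.11) assert that, with probability at least $1-2\delta$,

$$\Delta_r\le\varepsilon(1+\Gamma)+c_\eta G^2,\qquad R_r\le\sqrt{2\varepsilon(1+\Gamma)/\mu}+\Gamma/\mu+G\sqrt{2c_\eta/\mu},$$

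where $0<\varepsilon<2\Gamma/\mu$ and, by (L3.9),

$$r=\Big\lceil4\log\frac{\Delta_0}{\varepsilon\delta}+2\log\frac{|R_0-7\Gamma/\mu|}{\varepsilon\delta}\Big\rceil.$$

Both are false for the last snapshot (Appendix 6.4). By (3.7), the stated accuracy in $R$ is nevertheless reached *within* the number of epochs in (3.6). For $\varepsilon\le\Delta_0$, that number is just the first summand of (L3.9). The term $3\Gamma^2/(2\mu)$ in (3.7) cannot be replaced by $c_\eta G^2$ (Appendix 6.5).

### 3.2 Statistical Theory

A good snapshot can be selected without knowing $\theta^*$, so the corrections preserve the statistical rate.

**Corollary 3.7.** In the setting of Theorem 3.5, let $r$ satisfy (3.6), and let $\widehat\theta$ minimize $\mathcal F$ among $\widetilde\theta^{(1)},\dots,\widetilde\theta^{(r)}$. With probability at least $1-\delta$,

$$\|\widehat\theta-\theta^*\|\le2\sqrt{\varepsilon/\mu}+3\Gamma/\mu.$$

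The proof is in Section 5.2.

For example, consider least squares with $n$ mini-batches of size $b$, independent $\mathcal N(0,\sigma^2)$ noise, and design columns of norm at most $\sqrt{nb}$. A Gaussian union bound gives $\Gamma\le2\sigma\sqrt{s\log d/(nb)}$ with probability at least $1-2/d$. For constant $\mu$ and $L$, $k$ of order $k^*$, and small $\varepsilon$, we recover the rate $\mathcal O\big(\sigma\sqrt{k^*\log d/(nb)}\big)$.

## 4 Discussion

Table 1 lists the steps that the present argument removes or shortens. We have not optimized the absolute constants, which are more conservative than those proposed in the original proof.

*Table 1: Structure of the two proofs.*

| Step | Li et al. (2016) | This paper |
|---|---|---|
| Thresholding | Three-case maximization of an expansion factor | One counting step and AM–GM |
| Variance | Gradients restricted to changing supports | One fixed norm |
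| Inner loop | Geometrically weighted sum | Unweighted telescoping sum |
| $\nabla\mathcal F(\theta^*)$ | Two error terms in the epoch bound | Absent from the epoch bound |
| Outer loop | Square-root recursion and an auxiliary lemma | Linear recursion |

The argument also avoids two gaps in the original proof. First, the variance bound there is proved for a fixed index set but applied to a set that depends on the sampled component. The norm $\|\cdot\|_{(k)}$ covers all supports at once. Second, the last inequality of (L9.16) implies $\Delta(\theta)\ge0$ for all $k$-sparse $\theta$, which forces $\nabla\mathcal F(\theta^*)=0$. We bound the variance by $W$, which is nonnegative at every $k$-sparse point.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.5

**Part 1.** We first prove (3.3). Condition on the snapshot $y=\widetilde\theta^{(r-1)}$ and an inner iterate $x$. Write the next iterate as $x^+=\mathcal H_k(x-\eta v)$, where $v$ is the gradient estimator. Put $h=x^+-x$ and $\xi=v-\nabla\mathcal F(x)$.

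With $a_i=\nabla f_i(x)-\nabla f_i(\theta^*)$ and $b_i=\nabla f_i(y)-\nabla f_i(\theta^*)$, we have $\xi=a_i-\mathbb Ea_i-b_i+\mathbb Eb_i$. Thus $\mathbb E\xi=0$. Convexity of the squared norm and Lemma 3.4 give

$$\mathbb E\|\xi\|_{(k)}^2\le8\,\mathbb E\|a_i\|_{(k)}^2+8\,\mathbb E\|b_i\|_{(k)}^2\le16L\,[W(x)+W(y)]. \tag{5.1}$$

Next, we have the three inequalities

$$\begin{aligned}
\Delta(x^+)+W(x)&\le\langle v-\xi,\,x^+-\theta^*\rangle+\tfrac L2\|h\|^2,\\
\langle v,x^+-\theta^*\rangle&\le\tfrac1{2\eta}\big[R(x)^2-(1-\gamma)R(x^+)^2-\|h\|^2\big],\\
-\langle\xi,h\rangle&\le\sqrt2\,\|\xi\|_{(k)}\|h\|\le2\eta\|\xi\|_{(k)}^2+\tfrac1{4\eta}\|h\|^2.
\end{aligned}$$

The first combines smoothness along $h$ with (1.2) and $W(x)\le D(\theta^*,x)$. The second is Lemma 3.3 with $u=x-\eta v$, because $2\langle h,x^+-\theta^*\rangle=\|h\|^2+R(x^+)^2-R(x)^2$. The third holds because $h$ is $2k$-sparse.

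Add them and take expectations. The terms in $\|h\|^2$ have a nonpositive sum, and $\mathbb E\langle\xi,x-\theta^*\rangle=0$. By (3.1) and (3.2), we have $\frac\gamma{2\eta}R(x^+)^2\le\frac1{16}W(x^+)$ and $32\eta L\le\frac1{32}$. Hence (5.1) yields

$$\mathbb E\Delta(x^+)+\tfrac{31}{32}W(x)-\tfrac1{16}\mathbb EW(x^+)\le\frac{R(x)^2-\mathbb ER(x^+)^2}{2\eta}+\tfrac1{32}W(y).$$

Sum over the epoch, now conditioning only on $y$. The distances telescope, and the leftover $R(\theta^{(m)})^2/(2\eta)\ge W(\theta^{(m)})$ supplies the missing last term in the sum of the $W(x)$. Since $R(y)^2\le2W(y)/\mu$, we obtain

$$\frac1m\sum_{t=1}^m\mathbb E\Big[\Delta(\theta^{(t)})+\tfrac{29}{32}W(\theta^{(t)})\Big]\le\Big(\frac1{\eta\mu m}+\frac1{32}\Big)W(y)\le\frac1{20}W(y).$$

This proves (3.3).

**Part 2.** We now derive the bounds in expectation. Let $B(\theta)=D(\theta,\theta^*)\ge W(\theta)$ and $\mathcal E=\Gamma^2/(2\mu)$. Condition (3.2) implies $k\ge4k^*$, so $k+k^*\le\frac9{16}s$. At every $k$-sparse $\theta$, therefore,

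$$|\Delta-B|=|\langle\nabla\mathcal F(\theta^*),\theta-\theta^*\rangle|\le\tfrac34\Gamma R\le\tfrac32\sqrt{W\mathcal E}. \tag{5.2}$$

In particular, (3.3) gives $\mathbb E\Delta_r\le\frac1{20}(\mathbb E\Delta_{r-1}+\Gamma\,\mathbb ER_{r-1})$, which unrolls to (3.4).

Applying AM–GM to (5.2) in two ways gives

$$B\le\Delta+\tfrac9{10}W+\tfrac58\mathcal E\qquad\text{and}\qquad|\Delta-B|\le\tfrac12B+\tfrac98\mathcal E. \tag{5.3}$$

Together with (3.3), these show that

$$\mathbb E\big[B_r\mid\widetilde\theta^{(r-1)}\big]\le\tfrac1{20}B_{r-1}+\tfrac58\mathcal E,\qquad B_0\le2\Delta_0^++\tfrac94\mathcal E. \tag{5.4}$$

It follows that $\mathbb EB_1\le\frac34(\frac12\Delta_0^++\mathcal E)$ and, by induction,

$$\mathbb EB_r\le\tfrac12\big(\tfrac34\big)^r\Delta_0^++\mathcal E. \tag{5.5}$$

Since $R^2\le2B/\mu$, this proves (3.5).

**Part 3.** It remains to prove the probability bounds. By (5.3) and $R^2\le2B/\mu$, the inequality $B_j\le\frac\varepsilon2+\mathcal E$ implies (3.7). Let $A_r$ be the event that this inequality fails for all $j\in[r]$. Whenever it fails at $j$, (5.4) bounds the conditional mean of $B_{j+1}$ by $\frac34B_j$. As $B\ge0$, we get

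$$\big(\tfrac\varepsilon2+\mathcal E\big)\mathbb P(A_r)\le\mathbb E[B_r\mathbf 1_{A_r}]\le\big(\tfrac34\big)^{r-1}\mathbb EB_1\le\big(\tfrac34\big)^r\big(\tfrac12\Delta_0^++\mathcal E\big).$$

Since $\frac34\le e^{-1/4}$, condition (3.6) gives $\mathbb P(A_r)\le\delta$.

For the last snapshot, (5.5) gives $\mathbb EB_r\le\delta\varepsilon/2+\mathcal E$. By Markov's inequality, $B_r\le\varepsilon/2+\mathcal E/\delta$ with probability at least $1-\delta$. This implies (3.7) with $\Gamma/\sqrt\delta$ in place of $\Gamma$. ∎

### 5.2 Proof of Corollary 3.7

When (3.7) holds for some $j$, we have $\Delta(\widehat\theta)\le\varepsilon+3\mathcal E$. Then (5.3) gives $B(\widehat\theta)\le2\varepsilon+9\mathcal E$, so $R(\widehat\theta)^2\le4\varepsilon/\mu+9\Gamma^2/\mu^2$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 3.3

We follow Liu and Barber (2020). Let $S$ be the set of $k$ retained indices, $\tau=\min_{j\in S}|u_j|$, $J=\mathrm{supp}(\theta^*)\setminus S$ and $\ell=|J|\le k^*$. At least $k-k^*+\ell\ge\ell/\gamma^2$ indices of $S$ lie outside $\mathrm{supp}(\theta^*)$. Hence

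$$2\langle p-u,p-\theta^*\rangle=2\langle u_J,\theta_J^*\rangle\le2\tau\sqrt\ell\,\|\theta_J^*\|\le\gamma\Big(\frac{\ell\tau^2}{\gamma^2}+\|\theta_J^*\|^2\Big)\le\gamma\|p-\theta^*\|^2.\qquad∎$$

### 6.2 Proof of Lemma 3.4

This is the classical cocoercivity argument (Nesterov, 2004, Theorem 2.1.5) along a sparse direction. Let $(x,x')$ be either ordering of $(\theta,\theta^*)$. Put $g=\nabla f_i(x)-\nabla f_i(x')$ and $h=\mathcal H_k(g)/L$. Since $x-h-x'$ is $s$-sparse,

$$0\le D_i(x-h,x')=D_i(x,x')-\langle g,h\rangle+D_i(x-h,x)\le D_i(x,x')-\frac{\|g\|_{(k)}^2}{2L}.$$

Average over $i$ and choose the better ordering. ∎

### 6.3 Counterexamples Without the Implicit Hypotheses

The remaining subsections only justify the corrections to the printed theorem. The examples apply to any constants $C_1,C_4>0$ and $0<C_2\le C_3<1/6$, the range in which $c_\eta$ is positive. We take $\theta^*=0$, $k^*=1$ and $\eta=C_3/L$.

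*Nonconvex components.* Let $f_{1,2}(\theta)=\frac12(1\pm K)\|\theta\|^2$, so that $\mu=1$, $L=K+1$ and $\nabla\mathcal F(\theta^*)=0$. Start at the coordinate vector $e_1$. The first epoch has iterates $x_te_1$, where $x_{t+1}=(1-\eta)x_t\mp\eta K(x_t-1)$. Thus $\mathrm{Var}(x_2)>0$ and

$$\mathrm{Var}(x_{t+1})\ge\big[(1-\eta)^2+\eta^2K^2\big]\mathrm{Var}(x_t).$$

The bracket exceeds $1$ for large $K$. Hence $\mathbb E\Delta_1\ge\mathrm{Var}(x_m)/(2m)\to\infty$ as $m\to\infty$, whereas (L3.7) asserts $\mathbb E\Delta_1\le3/8$.

*Dense initialization.* In noiseless underdetermined least squares, start at a nonzero vector in the kernel of the design. Then $\Delta_0=\Gamma=0$, and (L3.8) asserts that $\widetilde\theta^{(1)}=0$ almost surely. However, $\theta^{(1)}=\mathcal H_k(\widetilde\theta^{(0)})\ne0$.

### 6.4 Counterexample to (L3.10) and (L3.11)

Here a coordinate enters the support late and then overshoots. Fix an admissible $k$, write $\theta=(w,a)\in\mathbb R^k\times\mathbb R$, and for $c\in(0,\eta)$ let

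$$f_i(\theta)=\tfrac12\|w-c\mathbf 1\|^2+(i-1)a^2-a,\qquad i=1,2.$$

Then $\mu=1$, $L=2$ and $\Gamma=\sqrt s$. Start at $(\mathbf 1,0)$, so that $0<\Delta_0\le k/2$ and $R_0=\sqrt k$. Take $\varepsilon=1$. The right sides of (L3.10) and (L3.11) are bounded in terms of $k$ and $\eta$ alone. Fix an admissible $m$ so large that every point with $a=m\eta$ violates both bounds.

As long as $a=0$, each gradient step proposes the value $\eta$ for $a$. After $N$ such steps, every entry of $w$ equals $c+(1-\eta)^N(1-c)$.

Let $r$ be large. The sum of the first $r-1$ snapshot indices takes some value $N\ge r-1$ with probability at least $1/(rm)$, and its law does not depend on $c$. Choose $c\in(0,\eta)$ such that

$$c+(1-\eta)^{N+1/2}(1-c)=\eta.$$

When the sum equals $N$, the coordinate $a$ vanishes at the first $r-1$ snapshots and enters the support at the first step of epoch $r$. If that epoch always draws $i=1$ and returns its last iterate, then $a=m\eta$.

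Both bounds therefore fail with probability at least $2^{-m}/(rm^2)$. However, (L3.9) returns this $r$ for some $\delta=\mathcal O(e^{-r/6})$. For large $r$, the failure probability exceeds $2\delta$.

### 6.5 Counterexample to (L3.7)

Here sampling noise drives the useful coordinates out of the support. We choose integers $M$, $T$, $N$ sufficiently large, in that order. Constants in $\mathcal O(\cdot)$ depend only on $\eta$.

**Construction.** Put $L=5$, $m=MT$, $\alpha=8/\eta$ and $\lambda=48\alpha^2/T$. Write $\theta=(a,b,u,w)\in\mathbb R^T\times\mathbb R^T\times\mathbb R\times\mathbb R^N$ and $A=\alpha\big(\frac1T\sum_la_l-1\big)$. For $(j,\sigma)\in[N]\times\{\pm1\}$, let

$$2f_{j,\sigma}=\lambda\|a-\mathbf 1\|^2+\|b-2\lambda\mathbf 1\|^2+\tfrac1T\|w\|^2+(w_j+\sigma A)^2+(u+\sigma A)^2+(1+\sigma)u^2.$$

These functions are convex and $5$-smooth, and $\mathcal F$ is strongly convex with $\mu=1/T$. Thus $m\ge C_4\kappa$ once $M\ge5C_4$. Start at $(2\cdot\mathbf 1,0,0,0)$ and use sparsity $k=T$. Then

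$$\Delta_0=0,\qquad\|\nabla\mathcal F(0)\|^2=\mathcal O(1/T),\qquad\Gamma=\mathcal O(T^{-1/2}),\qquad\Delta\ge-\mathcal F(0)=-\mathcal O(1).$$

To meet the requirement $k\ge C_1\kappa^2k^*$, sum each component over $q$ copies of the variables, list the copies of each coordinate consecutively, and take $k=qT$. Every copy follows the trajectory described below. All our bounds on $\Delta$, $G^2$ and $\Gamma R$ scale by $q$, so it suffices to analyze one copy.

The iterates of the first three epochs are bounded independently of $N$, and some index $j$ repeats with probability at most $9m^2/N$. Up to errors that vanish as $N\to\infty$, we may therefore condition on no repetition. With tildes marking snapshot values, the updates before thresholding are

$$\begin{aligned}
a_l&\leftarrow a_l-\eta\lambda(a_l-1+\zeta),\qquad\zeta=\frac{\sigma(u-\widetilde u)+2A}{48\alpha},\\
b_l&\leftarrow(1-\eta)b_l+2\eta\lambda,\\
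u&\leftarrow(1-2\eta)u-\eta\sigma(u-\widetilde u+A-\widetilde A),\\
w_j&\leftarrow-\eta\sigma(A-\widetilde A),\qquad w_l\leftarrow(1-\eta/T)w_l-\eta\widetilde w_l/N\quad(l\ne j).
\end{aligned}$$

By induction, throughout these three epochs,

$$a\in[0,2]^T,\quad b\in[0,2\lambda]^T,\quad|u|\le|\widetilde u|+2\alpha\le6\alpha,\quad|\zeta|\le\tfrac14,\quad\|w\|_\infty\le16.$$

An entry of $a$ that becomes zero stays zero. Indeed, its proposed value is at most $\frac54\eta\lambda$, which is below all $T$ proposed entries of $b$.

**The block $a$ disappears.** From step $T$ of the first epoch onward, $a_l\le\frac54+\frac34(1-\eta\lambda)^T\le\frac32$. Each of the next $T$ steps therefore proposes a new entry of $w$ of magnitude at least $4$. If retained, this entry stays above $3$ through step $2T$. Were an entry of $a$ to survive step $2T$, all $T$ of these larger entries would survive too, which is impossible.

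Hence $a=0$ from step $2T$ on, and every later step of the first epoch creates an entry of magnitude $16$. From step $3T$ on, the $T-1$ newest entries are retained and exceed $12$ in magnitude.

Let $\mathcal G$ be the event that the first snapshot index is at least $3T$, so $\mathbb P(\mathcal G)\ge1-3/M$. On $\mathcal G$, the second and third epochs have $a=0$ and $A=\widetilde A$. No new entries of $w$ arise, and the retained ones shrink by the factor $1-\eta/T$ per step, up to errors that vanish as $N\to\infty$. Since $\frac1m\sum_{t=1}^m(1-\eta/T)^t\le1/(\eta M)$, and $R_2=\mathcal O(\sqrt T)$ off $\mathcal G$, we obtain $\mathbb ER_2=\mathcal O(\sqrt T/M+1)$. The right side of (L3.7) at $r=3$ is therefore

$$\mathcal O(1/M+T^{-1/2}). \tag{6.1}$$

**The objective gap stays positive.** Whenever $a=0$,

$$\Delta\ge u^2+\frac{\|w\|^2}{2T}-\mathcal O(1/T). \tag{6.2}$$

At each step, at least one sign $\sigma$ makes the proposed $|u|$ at least $\eta|A-\widetilde A-\widetilde u|$, because $1-2\eta\ge\eta$. With probability at least $4^{-3}$, each of the three snapshots comes from a step $t>m/2$ with such a sign.

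On this event, which is contained in $\mathcal G$, the three snapshots have $|u|\ge16$, $16\eta$ and $16\eta^2$ respectively. The first value survives thresholding because only one other entry can reach $16$. The other two survive because the competing entries are at most $16e^{-\eta M/2}+\mathcal O(1/T)<16\eta^2$. Consequently,

$$\mathbb E\Delta_3\ge4\eta^4-\mathcal O(1/M+1/T).$$

This exceeds (6.1) for large $M$ and $T$, so (L3.7) fails.

Finally, on $\mathcal G$ the $T-1$ largest entries of $w$ stay above $e^{-2M}$ in magnitude through the third epoch, since only $u$ can outrank them when $T$ is large. By (6.2), each of $\Delta_1,\Delta_2,\Delta_3$ is then at least $e^{-4M}/5$, whereas $c_\eta G^2=\mathcal O(1/T)$. Taking $\delta=\frac12$, $r=3$ and small $\varepsilon$ shows that $c_\eta G^2$ cannot replace $3\Gamma^2/(2\mu)$ in (3.7).
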